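# The Optimal Candidate Ratio for Age-Aware Partial Gradient Updates Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract**—A shortage of orthogonal waveforms forces over-the-air federated learning to send only $k$ of the $d$ gradient entries per round. AgeTop-$k$ shortlists the $r$ entries whose last received magnitudes are largest and sends the $k$ oldest of them. In experiments the best $r$ lies strictly between $k$ and $d$, yet the available bounds all favor $r=k$. We study the dependence on $r$ as the learning rate vanishes, with the server's buffer initialized to a positive value. For every smooth loss with bounded gradients, the iterates converge to a random flow driven by Poisson records. At low signal-to-noise ratio (SNR) and short horizons, the optimal ratio $r/d$ obeys an explicit square-root law. For decoupled parameters in a large model, we obtain the exact distribution of the completion time at every SNR. Its quantiles are strictly convex in $r/d$, and tuning $r$ gains at most the sharp factor $2-k/d$ over the better endpoint. For coupled parameters, the gain can be arbitrarily large.

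## I. Introduction

Over-the-air federated learning (OTA-FL) lets the wireless channel add up the clients' gradients [1], [2]. Each entry occupies one waveform, so a large model must be sparsified with a pattern shared by all clients.

Several sparsifiers work in two stages. They shortlist $r$ entries by magnitude and then choose $k$ of them, at random in rTop-$k$ [3] and by age in rAge-$k$ [4]. Du, Zhu, Li and Yang [5] brought the latter idea to OTA-FL with AgeTop-$k$, which reads the magnitudes from a server-side buffer of last received values. The endpoints $r=k$ and $r=d$ are called Top-$k$ and Age-$k$. With $k/d=0.2$, their Fig. 3 shows accuracy peaking at $r/d=0.3$. Why should an intermediate ratio be best, and what determines it?

Existing analyses do not answer this. The bounds in [4], [5], and in the multi-antenna extension [6], depend on $r$ only through

$$\gamma=\frac{k}{d+(r-k)(\beta-1)},\tag{1}$$

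where $\beta\ge1$ bounds a ratio of gradient magnitudes. They are therefore best at $r=k$. The trade-off identified in [6] concerns $k$. The analysis of the related FAIR-$k$ rule [7] postulates a fixed number of uniformly random exchanges with the shortlist in each round.

We instead derive the exchanges from the channel. An entry leaves the shortlist only when its received magnitude is among the smallest ever seen. A short list thus favors strong entries, but occasionally excludes one for a long time. Running minima play a similar role for bandit index policies [8]. Record-driven dynamics are familiar from glassy systems [9], and random occupation times from chains whose jump rates decay like $1/t$ [10]. To our knowledge, these ideas have not been used to analyze gradient selection.

Our contributions are as follows.

- We identify the small-learning-rate limit of AgeTop-$k$, without convexity or an assumption on $\beta$. From it we derive a square-root law for the optimal ratio at low SNR.
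- For decoupled parameters, we find the completion-time distribution at every SNR. This gives a necessary and sufficient condition for an interior optimum and a sharp bound on its advantage.
- For coupled parameters, we show that any intermediate $r$ can be optimal, with an advantage approaching $d/r$ over the better endpoint.

## II. System Model and Algorithm Design

An edge server and $N$ clients minimize $f=\frac1N\sum_n f_n$ over $\theta\in\mathbb R^d$, starting from $\theta^0$. Let $2\le k\le r\le d$, and write $\rho=r/d$, $\rho_k=k/d$ and $m=d-r$.

### A. Two-Stage Selection

The server stores the last received magnitude of every entry. In round $t$, the $r$ entries with the largest stored values form the *candidate set* $R^t$, with ties broken by index. The other $m$ entries are *parked*. The $k$ oldest candidates form the transmitted set $S^t$. We also consider the *random second stage*, in which $S^t$ is a uniform $k$-subset of $R^t$.

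We adopt two conventions.

First, ages are kept in a queue, and transmitted entries move to the back in their existing order. This resolves ties in age, which [5] leaves unspecified.

Second, all stored values start at a fixed positive constant. They start at zero in [5]. By Lemma 1 below, that choice parks the same $m$ entries forever, so $r$ would merely be the size of a fixed submodel.

### B. Model Training Over the Air

For $j\in S^t$, the server receives

$$y_j^t=\zeta_j(\theta^t,h^t)+\xi_j^t,\qquad \zeta_j(\theta,h)=\frac1N\sum_n h_n\,\partial_jf_n(\theta).\tag{2}$$

It stores $|y_j^t|$ and sets $\theta_j^{t+1}=\theta_j^t-\eta y_j^t$. Other entries are unchanged. The gains $h_n^t$ are i.i.d., with mean $\mu_h>0$, variance $\sigma_h^2$ and finite fourth moment. The noises $\xi_j^t$ are i.i.d. $\mathcal N(0,\sigma_z^2)$, independent of the gains, with $\sigma_z>0$.

We measure *training time* by $\tau=\delta t$, where $\delta=\eta\mu_hk/d$. This unit does not depend on $r$. Put $\epsilon=1/(2\sigma_z^2)$ and

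$$v_j(\theta)=\mathbb E\,\zeta_j(\theta,h)^2,\qquad p_j(\theta)=\mathbb E\,e^{-\epsilon\zeta_j(\theta,h)^2}.\tag{3}$$

Here $v_j$ is the received signal power of entry $j$, and $p_j$ is its likelihood of being received near zero, relative to pure noise. For an $r$-set $R$, let $\bar p_R$ and $\bar v_R$ be their averages over $R$. Let $\nabla_Rf$ be the gradient with the entries outside $R$ set to zero.

## III. Convergence Analysis

We first describe the limit of the algorithm and then optimize it over $r$. The following assumption holds throughout.

**Assumption 1.** Each $\nabla f_n$ is $L$-Lipschitz and has norm at most $G$.

**Definition 1.** Let $r<d$. Let $\Pi$ be a unit-rate Poisson process on $(0,\infty)^2\times(0,1)$, whose points have an arrival time $u$, a height, and a mark. The *rank* of a point is one plus the number of earlier, lower points. Points of rank at most $m$ are *records*. Given $R$ and $\theta$, divide $(0,1)$ in index order into intervals $I_j(R,\theta)$, $j\in R$, of lengths $p_j/(r\bar p_R)$.

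A *record flow* is a path $\Theta(u)$ with $\Theta(0)=\theta^0$, together with a labeling of the records by entries, such that:

1. The $m$ lowest points that have arrived by time $u>0$ carry distinct labels. The other $r$ labels form $R(u)$.
2. A record arriving at $u$ has label $j$ if its mark lies in $I_j(R(u-),\Theta(u))$.
3. The path and the training time, with $\tau(0)=0$, satisfy

$$\frac{d\Theta}{du}=-\frac{\nabla_Rf(\Theta)}{\rho\,\bar p_R(\Theta)},\qquad \frac{d\tau}{du}=\frac1{\bar p_R(\Theta)}.\tag{4}$$

Write $\vartheta(\tau)=\Theta(u(\tau))$. For $r=d$, let $\vartheta$ be the gradient flow of $f$.

**Theorem 1.** *Almost surely, the record flow exists and is unique. In its natural filtration, it exchanges each $j\in R$ with each $i\notin R$ at rate*

$$\frac1u\cdot\frac{p_j(\Theta)}{r\,\bar p_R(\Theta)}.\tag{5}$$

*Fix $d,r,k$ and let $\eta\to0$. Under either second stage, $\theta^{\lfloor\tau/\delta\rfloor}$ converges in distribution to $\vartheta(\tau)$, locally uniformly in $\tau$. The expected loss converges to $F_r(\tau):=\mathbb Ef(\vartheta(\tau))$.*

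*Proof:* See Appendix B.

**Remark 1.** The noise disappears from the updates but survives in the selection. The limit depends neither on $k$, apart from the time unit, nor on the second stage. Under our conventions, any advantage of age over random sampling therefore vanishes with $\eta$, whereas the effect of $r$ persists.

To quantify that effect, evaluate $g=\nabla f$, $H=\nabla^2f$ and $v_j$ at $\theta^0$, and define

$$A=\frac{\sum_{i<j}(g_i^2-g_j^2)(v_i-v_j)}{d-1},\qquad B=\frac{\sum_{i<j}\big(H_{ii}g_i^2-2H_{ij}g_ig_j+H_{jj}g_j^2\big)}{d-1}.\tag{6}$$

Convexity implies $B\ge0$. Without fading, $A>0$ unless all $|g_j|$ are equal.

**Theorem 2.** *Suppose that $\nabla^2f$ is Lipschitz. For fixed $d$, uniformly in $\tau,\epsilon\le1$,*

$$F_r(\tau)-F_d(\tau)=-(1-\rho)\,\epsilon\tau A+\frac{1-\rho}{1+\rho}\Big(\tau^2B+\frac{\epsilon\tau A}{d}\Big)+O\big(\tau(\tau+\epsilon)^2\big).\tag{7}$$

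*Suppose also that $A>0$ and $B\ge0$, and hold $\sigma_z^2\tau$ fixed. For all sufficiently large $\sigma_z$, every minimizer of $F_r(\tau)$ over $k\le r\le d$ is $\lfloor d\rho^*\rfloor$ or $\lceil d\rho^*\rceil$, where*

$$\rho^*=\sqrt{\frac{4\sigma_z^2\tau B}{A}+\frac2d}\;-\;1,\qquad\text{clipped to }[\rho_k,1].\tag{8}$$

*Proof:* See Appendix C.

**Remark 2.** The first term in (7) is the gain from sending strong entries more often. The factor $(1-\rho)/(1+\rho)$ is, to leading order, the relative variance of the number of times an entry is sent. Curvature turns this variance into a loss. As the horizon or the noise grows, the optimum moves from Top-$k$ through the interior to Age-$k$. Fading with heterogeneous data can make $A$ negative, in which case (7) favors Age-$k$ for convex losses.

We next allow any SNR and any horizon. Let $d\to\infty$ and $\eta\to0$ at arbitrary relative rates, with $k/d\to\rho_k\in(0,1)$ and $r/d\to\rho$. The channel law and $N,G,L$ are fixed.

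**Assumption 2.** The local losses have the form $f_n(\theta)=\sum_{j\le s}\psi_{n,j}(\theta_j)+\tilde f_n(\theta_{s+1},\dots,\theta_d)$. The number $s$, the functions $\psi_{n,j}$ and the values $\theta_1^0,\dots,\theta_s^0$ are fixed. The averages $\psi_j=\frac1N\sum_n\psi_{n,j}$ satisfy $\psi_j'(\theta_j^0)\ne0$.

The functions $\tilde f_n$ are arbitrary, subject to Assumption 1. Let $\phi_j$ be the gradient flow of $\psi_j$ from $\theta_j^0$. Give entry $j\le s$ the target loss $\psi_j(\phi_j(x_j))$, where $x_j>0$. Let $T_j$ be the first round in which $\psi_j(\theta_j^t)$ is at most this target. The *completion time* is $T^\star=\max_{j\le s}T_j$. Put $\bar x=\max_jx_j$ and

$$\nu(z)=\sum_{j:\,x_j>z}p_j\big(\phi_j(x_j-z)\big),\qquad 0\le z<\bar x.\tag{9}$$

**Theorem 3.** *Under Assumption 2 and either second stage, $\delta T^\star$ converges in distribution to*

$$\mathcal T(\rho)=\sup_i\{\rho z_i+(1-\rho)\ell_i\},\tag{10}$$

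*where $(z_i,\ell_i)$ is a Poisson process on $(0,\bar x)\times(0,\infty)$ with intensity $\nu(z)\ell^{-2}\,dz\,d\ell$. In particular, $\mathcal T(\rho)\ge\rho\bar x$, and for $\tau>\rho\bar x$,*

$$\mathbb P\big(\mathcal T(\rho)\le\tau\big)=\exp\Big(-\int_0^{\bar x}\frac{(1-\rho)\,\nu(z)}{\tau-\rho z}\,dz\Big).\tag{11}$$

*Proof:* See Appendix D.

This law has infinite mean when $\rho<1$, so we compare quantiles. Fix $\lambda>0$, and let $\tau_\lambda(\rho)$ be the time needed to finish with probability $e^{-\lambda}$. Then $\tau_\lambda(1)=\bar x$. For $\rho<1$, it is the unique root $\tau>\rho\bar x$ of

$$\int_0^{\bar x}\frac{(1-\rho)\,\nu(z)}{\tau-\rho z}\,dz=\lambda.\tag{12}$$

**Corollary 1.** *The function $\tau_\lambda$ is strictly convex on $[\rho_k,1]$, and its minimizer is smaller than $1$. The minimizer exceeds $\rho_k$ if and only if*

$$\int_0^{\bar x}\frac{z-\tau_\lambda(\rho_k)}{(\tau_\lambda(\rho_k)-\rho_kz)^2}\,\nu(z)\,dz<0,\tag{13}$$

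*which holds whenever $\lambda\bar x\le(1-\rho_k)\int\nu$. Moreover,*

$$\frac1{\tau_\lambda(\rho)}\le\frac1{\tau_\lambda(1)}+\frac{1-\rho_k}{\tau_\lambda(\rho_k)}.\tag{14}$$

*Hence the speedup over the better of Top-$k$ and Age-$k$ is at most $2-\rho_k$. This constant is sharp for every $\lambda$.*

*Proof:* See Appendix E.

**Remark 3.** The Poisson points in (10) do not depend on $\rho$. Each represents an unlucky reception, which bars an entry until time $(1-\rho)\ell_i$ and leaves work that takes a further $\rho z_i$. A longer shortlist ends the wait sooner but slows the remaining work. If the required reliability is high enough, the optimum is always interior.

Coupling removes the ceiling on the gain. Return to fixed $d$, and let $D_r=f(\theta^0)-F_r(1)$ be the expected loss reduction.

**Theorem 4.** *Fix $k<r_0<d$. Take $N=1$, $h\equiv1$, $\theta^0=0$ and the convex loss $f(\theta)=K^{-1}\ln\sum_{j\le r_0}e^{-K\theta_j}$, with $K=\epsilon^2$. Then $D_r/D_d\le d/r$ for every $r$. As $\sigma_z\to0$,*

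$$\frac{D_{r_0}}{D_d}\to\frac d{r_0},\qquad \frac{D_r}{D_d}\to0\quad\text{for }k\le r<r_0.$$

*Proof:* See Appendix F.

**Remark 4.** Here the optimal $r$ is exactly the number of parameters that must move together.

## IV. Numerical Results

### A. Setup

We evaluate (12) for $\rho_k=0.2$, the value used in [5]. Take $s$ entries with a common $x_j=\bar x$ and a constant $p_j=p$ along their paths. Integration gives

$$\frac{\tau_\lambda(\rho)}{\bar x}=\frac{\rho}{1-\exp\!\big(-\frac{\lambda}{sp}\cdot\frac{\rho}{1-\rho}\big)}.\tag{15}$$

### B. System Performance

The table lists values of (15), with the best in each row in bold.

| $\lambda/(sp)$ | $\rho=0.2$ (Top-$k$) | $0.4$ | $0.6$ | $0.8$ | $1$ (Age-$k$) |
|---|---|---|---|---|---|
| 3 | **0.379** | 0.463 | 0.607 | 0.800 | 1 |
| 1.5 | 0.640 | **0.633** | 0.671 | 0.802 | 1 |
| 1 | 0.904 | 0.822 | **0.772** | 0.815 | 1 |
| 0.5 | 1.702 | 1.411 | 1.137 | **0.925** | 1 |

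Lower rows correspond to more noise, more targets or higher reliability, and they call for a longer shortlist. These are values of the limiting formula, not simulations. They concern training loss under the conventions of Section II, so they do not predict the location of the test-accuracy peak in [5].

## V. Conclusion

At small learning rates, AgeTop-$k$ follows a random flow in which the candidate ratio trades selectivity against uneven service. We located the optimum for general smooth losses at low SNR and short horizons, and for decoupled parameters at every SNR. A closed form for general coupled losses at high SNR remains open.

## VI. Appendix

### A. Preliminaries

With $V=(\mu_h^2+\sigma_h^2)G^2$, Assumption 1 gives $\sum_jv_j\le V$. Jensen's inequality and $1-e^{-x}\le x$ yield

$$p_{\min}:=e^{-\epsilon V}\le p_j\le1,\qquad\sum_j(1-p_j)\le\epsilon V.\tag{16}$$

Both $p_j$ and $v_j$ are Lipschitz in $\theta$. Let "the past" in round $t$ include $S^t$. Given the past and the fading, the received magnitudes are independent, with uniformly Lipschitz densities bounded by $\kappa=\sqrt{2/\pi}/\sigma_z$. Thus, for $j\in S^t$,

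$$\mathbb P(|y_j^t|\le c\mid\text{past})=\kappa c\,\big(p_j(\theta^t)+O(c)\big).\tag{17}$$

We use two standard facts.

*Fact 1 (Poisson limit).* Suppose each round produces a bounded number of points. Suppose that, for every bounded box:

- the conditional probabilities, given the past, of individual points falling in the box are uniformly $o(1)$;
- their sum is bounded and converges in probability to the mass of the box under a deterministic, absolutely continuous measure $\Lambda$;
- the expected number of same-round pairs in the box tends to zero.

Then the points converge in distribution to a Poisson process of intensity $\Lambda$. This is Freedman's theorem [11], applied to finite unions of boxes, combined with Kallenberg's criterion [12, Prop. 3.22]. See also [13].

*Fact 2 (Ignatov's theorem [12, Ch. 4], [14]).* For $i=1,2,\dots$, the arrival times of the rank-$i$ points of $\Pi$ form independent Poisson processes of intensity $du/u$.

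**Lemma 1.** *In round $t$, the parked entries hold the $m$ smallest of all initial values and previously received magnitudes.*

*Proof.* This is true initially. Only candidates are overwritten. By induction, an overwritten value is not among the $m$ smallest so far, so it never will be. Those $m$ values therefore remain in the buffer. ∎

Let $c^t$ be the largest parked value, with $c^t=0$ if $m=0$. It is nonincreasing. Almost surely, a previously transmitted entry is parked exactly when its stored value is at most $c^t$.

**Lemma 2.** *Let $T\to\infty$ with $k/d$ bounded away from zero, and put $a^t=|R^t\setminus R^{t+1}|$. Then $\sum_{t<T}a^t=o_P(kT)$. Let $\varphi^t$ be bounded, determined before $S^t$ is drawn, and of total variation $o_P(T)$ on $[0,T]$. Then, for each fixed $j$,*

$$\max_{t'\le T}\Big|\sum_{t<t'}\varphi^t\Big(\mathbf 1\{j\in S^t\}-\frac kr\mathbf 1\{j\in R^t\}\Big)\Big|=o_P(T).\tag{18}$$

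*Proof.* Fix a small $c>0$ and let $t_0=\lceil\sqrt T\rceil$. Count the magnitudes below $c$ received before round $t_0$. By (17), the conditional means sum to at least $\kappa cp_{\min}kt_0/2$. The martingale part has variance at most $k^2t_0$. Since $kt_0/d\to\infty$, we have $c^{t_0}\le c$ with probability tending to one.

On that event, every later departure from the candidate set requires a magnitude below $c$. Hence $\mathbb E\sum_{t<T}a^t\le kT(\kappa c+o(1))$. Likewise, the expected number of departures of $j$ is at most $T(\kappa c+o(1))$. Letting $c\to0$ proves the first claim, and shows that $j$ enters or leaves $o_P(T)$ times.

For the random second stage, (18) follows from Doob's inequality. For the age stage, let $q^t$ be the position of $j$ in the queue restricted to $R^t$, with $q^t=0$ if $j$ is parked. Transmission changes this position by $r\mathbf 1\{j\in S^t\}-k\mathbf 1\{j\in R^t\}$. The subsequent exchange changes it by at most $a^t$, or by at most $r$ if $j$ itself enters or leaves. Thus the bracket in (18) equals $(q^{t+1}-q^t)/r$, up to errors of total absolute size $o_P(T)$. Since $0\le q^t/r\le1$, summation by parts finishes the proof. ∎

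### B. Proof of Theorem 1

Assume $r<d$ until the last paragraph.

*Existence and uniqueness.* Any solution satisfies $\|\Theta(u)-\theta^0\|\le Gu/(\rho p_{\min})$. So each endpoint of $I_j(R,\Theta(u))$ is within $Cu$ of its value at $\theta^0$, for a constant $C$.

Consider the records with $u\le1$ whose mark lies within $2Cu$ of an endpoint of some $I_j(R,\theta^0)$. By Fact 2, their expected number is finite. Hence there is a random $u_*>0$ before which the labeling rule can be evaluated at $\theta^0$ without changing its outcome.

Call a record *left* if its mark is below $p_{\min}/r$, and *right* if its mark exceeds $1-p_{\min}/r$. In every state, these park the candidate of smallest and largest index, respectively. A *reset* is the following run of consecutive records: for $i=1,\dots,m$ in turn, $m-i+1$ right records of rank $i$, followed by one left record of rank $i$.

After a reset, the $m$ lowest points have labels $1,\dots,m$ in order of height, whatever the earlier state. To see this, suppose the lowest $i-1$ labels are in place before stage $i$. Its right records release all former occupants of positions $i,\dots,m$. They never park entry $i$, because $r\ge2$ and every other candidate has a larger index. So $i$ is then a candidate, and the left record parks it in position $i$.

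The ranks and marks of successive records are i.i.d., so resets occur arbitrarily close to $u=0$. Running the rule at $\theta^0$ from these resets defines the labels before $u_*$ consistently and uniquely. Equation (4) then has a unique solution up to $u_*$. It extends uniquely because records are locally finite on $(0,\infty)$.

The flow before $u$ depends only on the times, ranks and marks of earlier records. In particular, almost surely no mark equals a current interval endpoint.

*Rates.* Records arrive at rate $m/u$. Each parks $j$ with probability $p_j/(r\bar p_R)$ and releases the highest parked label.

Fix $u$, and permute the heights of the $m$ lowest points that have arrived. This preserves the law of $\Pi$. It also preserves which points are the $m$ lowest at every earlier time. By uniqueness, it preserves the history of $(R,\Theta)$. Given that history, the highest parked label is therefore uniform, which proves (5).

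*Convergence of the points.* Let $u^t=\delta\sum_{t'<t}\bar p_{R^{t'}}(\theta^{t'})$. To each transmission $j\in S^t$, attach a point with time $u^t$, height $k\kappa|y_j^t|/\delta$, and an independent uniform mark in $I_j(R^t,\theta^t)$. By (17), its conditional probability of falling in a bounded box $J_1\times J_2\times J_3$ is

$$\mathbf 1\{u^t\in J_1\}\Big(\delta\,\frac rk\,\bar p_{R^t}\,|J_2|\,|J_3\cap I_j|+O(\delta^2)\Big).$$

Over $O(1/\delta)$ rounds, $\theta^t$ has total variation $O_P(1)$ and $R^t$ changes $o_P(1/\delta)$ times. So Lemma 2 lets us replace $\frac rk\mathbf 1\{j\in S^t\}$ by $\mathbf 1\{j\in R^t\}$ when summing these probabilities. The sum converges to $|J_1||J_2||J_3|$. A same-round pair has probability $O(\delta^2)$ per round. By Fact 1, the points converge to $\Pi$.

Lemma 2 and Doob's inequality also give, uniformly on bounded training times,

$$\theta^t=\theta^0-\frac\delta\rho\sum_{t'<t}\nabla_{R^{t'}}f(\theta^{t'})+o_P(1).\tag{19}$$

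*Convergence of the paths.* By Skorokhod representation, take the point convergence and (19) to hold almost surely. On a compact interval of positive times, the $m$ lowest points have bounded height, while the rescaled initial values diverge. So the discrete records eventually match those of $\Pi$ in order and rank, with converging times and marks. By Lemma 1 and the choice of marks, their senders obey rules 1 and 2 of Definition 1.

Choose a reset ending at $u_1<u_*$. For small $\eta$, the discrete and limiting labels agree after it. They continue to agree until $u_*$, by (19) and the margin $2Cu$. Grönwall's inequality gives

$$\limsup_{\eta\to0}\ \sup_{u^t\le u_*}\|\theta^t-\Theta(u^t)\|=O(u_1),$$

and $u_1$ can be arbitrarily small.

Beyond $u_*$, induct over the finitely many records in a bounded interval. Convergence of the path gives agreement of the next label, since its mark is not an endpoint. Grönwall's inequality then gives convergence up to the following record. Finally, $\delta t=\sum_{t'<t}(u^{t'+1}-u^{t'})/\bar p_{R^{t'}}$ differs from $\tau(u^t)$ by $o(1)$, and $1\le d\tau/du\le1/p_{\min}$. This proves convergence in training time.

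For $r=d$, (19) and Grönwall's inequality suffice. In both cases the expected losses converge, because $f$ is Lipschitz and $\mathbb E\|\theta^{\lfloor\tau/\delta\rfloor}-\theta^0\|^2$ stays bounded. ∎

### C. Proof of Theorem 2

Let $X_j(\tau)$ be $1/\rho$ times the training time that entry $j$ spends as a candidate up to $\tau$. By (4), $df=-\sum_j(\partial_jf)^2\,dX_j$ and $\partial_jf=g_j-\sum_iH_{ji}g_iX_i+O(\tau^2)$. Integrating and using the symmetry of $H$ gives

$$f(\vartheta(\tau))=f(\theta^0)-\sum_jg_j^2X_j+\sum_{i,j}H_{ij}g_ig_jX_iX_j+O(\tau^3).\tag{20}$$

If $r=d$, then $X_j=\tau$. For $r<d$, we compute the first two moments of $X$.

Put $\omega=\epsilon(\epsilon+\tau)$, and evaluate $v$ at $\theta^0$. For $u\le\tau$, the fourth-moment assumption gives $p_j(\Theta(u))=1-\epsilon v_j+O(\omega)$. Let $\chi_j=\mathbf 1\{j\in R\}-\rho$. For a uniform $r$-set, its covariance matrix is

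$$\Sigma=\rho(1-\rho)\Gamma,\qquad\Gamma_{ij}=\frac{d\,\mathbf 1\{i=j\}-1}{d-1}.$$

In the time variable $\ln u$, the rates (5) differ by $O(\epsilon)$ from those of the chain in which every exchange has rate $1/r$. That chain is finite, symmetric and irreducible. Applying Duhamel's formula to the forward equation from $\ln u=-\infty$ shows that the law of $R(u)$ is within $O(\epsilon)$ of uniform.

By (5), the drift of $\chi_j$ in $\ln u$ is

$$\mathbf 1\{j\notin R\}-\frac mr\mathbf 1\{j\in R\}\frac{p_j}{\bar p_R}=-\frac{\chi_j}\rho+\epsilon\,\frac{1-\rho}{\rho}\,\mathbf 1\{j\in R\}(v_j-\bar v_R)+O(\omega).\tag{21}$$

Consequently, for $u'\le u\le\tau$,

$$\mathbb E[\chi_i(u')\chi_j(u)]=\Sigma_{ij}\,(u'/u)^{1/\rho}+O(\epsilon).\tag{22}$$

Under the uniform law, $\mathbb E[\mathbf 1\{j\in R\}(v_j-\bar v_R)]=\rho(1-1/r)(\Gamma v)_j$. Taking expectations in (21) and integrating from $\ln u=-\infty$ yields

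$$\mathbb E\chi_j(u)=\epsilon(1-1/r)(\Sigma v)_j+O(\omega).\tag{23}$$

It remains to change clocks. We have $\rho(X_j-\tau)=\int_0^{u(\tau)}\chi_j/\bar p_R\,du$ and $u(\tau)\in[p_{\min}\tau,\tau]$. This interval contains a record with probability at most $m\epsilon V$. Also,

$$\int_{u(\tau)}^\tau\frac{du}{\bar p_R}=\int_0^\tau\Big(\frac1{\bar p_R}-1\Big)du=\epsilon\int_0^\tau\bar v_{R(u)}\,du+O(\tau\omega).$$

Hence, up to an error of expected absolute value $O(\tau\omega)$,

$$\rho(X_j-\tau)=\int_0^\tau\chi_j(u)\big(1+\epsilon\bar v_{R(u)}\big)du-\epsilon\,\chi_j(\tau)\int_0^\tau\bar v_{R(u)}\,du.$$

By (22) and (23), the right side has mean

$$\epsilon\tau(\Sigma v)_j\Big[\Big(1-\frac1r\Big)+\frac1r-\frac{\rho}{r(1+\rho)}\Big]+O(\tau\omega).$$

Therefore

$$\mathbb EX_j=\tau+\epsilon\tau(1-\rho)\Big(1-\frac1{d(1+\rho)}\Big)(\Gamma v)_j+O(\tau\omega).\tag{24}$$

Pathwise, $X_j-\tau=\rho^{-1}\int_0^\tau\chi_j\,du+O(\epsilon\tau)$. Integrating (22) twice gives

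$$\mathbb E[X_iX_j]=\tau^2\Big(1+\frac{1-\rho}{1+\rho}\,\Gamma_{ij}\Big)+O(\epsilon\tau^2).\tag{25}$$

Since $A=\sum_jg_j^2(\Gamma v)_j$ and $B=\sum_{i,j}H_{ij}g_ig_j\Gamma_{ij}$, substituting into (20) proves (7).

Now fix $\tau/\epsilon=2\sigma_z^2\tau$ and put $b=\tau B/(\epsilon A)+1/d>0$. As $\epsilon\to0$,

$$\frac{F_r-F_d}{\epsilon\tau A}\to\rho+\frac{2b}{1+\rho}-1-b.$$

The limit is strictly convex, with minimum at $\sqrt{2b}-1$. There are finitely many choices of $r$, so (8) follows. ∎

### D. Proof of Theorem 3

Multiply all magnitudes by $\kappa/(\eta\mu_h)$, and write $\hat y$ and $\hat c^t$ for the rescaled magnitudes and threshold. By (17), a transmission of entry $j$ has $\hat y\le a$ with conditional probability $\eta\mu_ha(p_j+O(\eta))$.

*The threshold.* Count all such transmissions before round $\tau/\delta$. By (16), $\sum_{j\in S^t}p_j=k-O(1)$, so the conditional means sum to $d\tau a(1+o(1))$. Conditioning on the fading shows that each round contributes variance $O(k\eta+k^2\eta^2)$. The martingale part thus has variance $O(d+d^2\eta)=o(d^2)$. Since $m/d\to1-\rho$, Lemma 1 gives

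$$\hat c^{\lfloor\tau/\delta\rfloor}\to\frac{1-\rho}{\tau}\tag{26}$$

in probability. By monotonicity, the convergence is locally uniform on $(0,\infty)$.

*The transmissions of one entry.* Every entry is sent infinitely often. Indeed, $c^t\to0$ almost surely by (17) and the conditional Borel–Cantelli lemma. An entry that was never sent again would thus become a permanent candidate, and either second stage would almost surely select it.

For $j\le s$, define its *position* as $\eta\mu_h$ times its number of transmissions. Indexed by transmissions, $\theta_j$ performs stochastic gradient descent on $\psi_j$ with bounded noise variance. By Doob's and Grönwall's inequalities, its value at position $x$ converges in probability to $\phi_j(x)$, locally uniformly. Since $\psi_j\circ\phi_j$ is strictly decreasing, the target is first met at position $x_j+o_P(1)$.

Record each transmission of $j$ as a point $(x,\hat y)$. The conditional probabilities over a box form a Riemann sum for $p_j(\phi_j(x))\,dx\,d\hat y$. Only $O(1/\eta)$ rounds contribute, and each produces a pair with probability $O(\eta^2)$. Apply Fact 1 on $s$ disjoint copies of the quadrant. The $s$ point sets converge jointly to independent Poisson processes $\Pi_j$ with these intensities.

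By Lemma 2, the position at round $t$ is, uniformly on bounded training times,

$$\frac\delta\rho\,\#\{t'<t:j\in R^{t'}\}+o_P(1).\tag{27}$$

*The completion time.* By Skorokhod representation, take all these limits to hold almost surely. We show that $\delta T_j$ converges to

$$\mathcal T_j=\sup\Big\{\frac{1-\rho}{\hat y}+\rho(x_j-x):(x,\hat y)\in\Pi_j,\ x<x_j\Big\}.$$

This is finite. It is at least $\rho x_j$, because $\Pi_j$ has points with $x$ arbitrarily small.

For the lower bound, take any point in the supremum. After the corresponding transmission, $j$ cannot be sent until the threshold falls below its stored value. By (26), this does not happen before time $(1-\rho)/\hat y-o(1)$. By (27), reaching the target then takes at least $\rho(x_j-x)-o(1)$. Thus $\liminf\delta T_j\ge\mathcal T_j$.

For the upper bound, fix $\alpha>0$ and $\tau>\mathcal T_j+\alpha$. Suppose $\delta T_j>\tau$ along a subsequence, so that the position at time $\tau$ is at most $x_j+o(1)$. Let $t'$ be the last round up to $\tau/\delta$ in which $j$ is parked. Passing to a further subsequence, one of two cases holds.

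- There is no such round, or $\delta t'\le\alpha$. By (27), the position at time $\tau$ is at least $(\tau-\alpha)/\rho-o(1)$.
- We have $\delta t'>\alpha$. By (26), the value stored in round $t'$ is at most $(1-\rho)/(\delta t')+o(1)$, which is bounded. Along a subsequence, its point converges to some $(x,\hat y)\in\Pi_j$. Almost surely $x\neq x_j$, so $x<x_j$, and $\delta t'\le(1-\rho)/\hat y+o(1)$. By (27), the position at time $\tau$ is at least $x+(\tau-(1-\rho)/\hat y)/\rho-o(1)$.

In both cases the limiting lower bound exceeds $x_j$, a contradiction.

Take the maximum over $j$, and substitute $z=x_j-x$ and $\ell=1/\hat y$, to obtain (10). For $\rho<1$, (11) is the probability that no point has $\ell>(\tau-\rho z)/(1-\rho)$. For $\rho=1$, it is immediate. ∎

### E. Proof of Corollary 1

We have $p_{\min}\le\nu\le s$. So for $\rho<1$, the integral in (12) decreases from $\infty$ to $0$ on $\tau>\rho\bar x$, and the root is unique. At $\tau=\bar x$, the integral is at most $s\frac{1-\rho}\rho\ln\frac1{1-\rho}$, which vanishes as $\rho\to1$. Thus $\rho\bar x<\tau_\lambda(\rho)<\bar x$ near $\rho=1$. This proves continuity at $1$ and shows that $1$ is not optimal.

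*Convexity.* Write (12) as $\lambda\Phi(\tau,\rho)=1-\rho$, where

$$\Phi(\tau,\rho)=\Big(\int_0^{\bar x}\frac{\nu(z)\,dz}{\tau-\rho z}\Big)^{-1}.$$

This function is increasing in $\tau$ and homogeneous of degree one. By the reverse Minkowski inequality with exponent $-1$, it is strictly concave along any segment joining two non-proportional pairs.

Distinct solutions are not proportional, since $\lambda\Phi+\rho$ is homogeneous and equals $1$ at each of them. Hence $\lambda\Phi>1-\rho$ strictly between two solutions, and the root lies below the chord.

*Interior optimum.* Implicit differentiation of (12) shows that $\tau_\lambda'(\rho_k)$ has the sign of the integral in (13). By convexity, this proves the criterion. Also, (12) gives $\tau_\lambda(\rho_k)\ge(1-\rho_k)\int\nu/\lambda$. If this is at least $\bar x$, the integrand in (13) is negative.

*The gain.* For $\rho<1$, put $w=\tau_\lambda(\rho)/(1-\rho)$. Then $\int\nu(z)\big(w-\frac{\rho z}{1-\rho}\big)^{-1}dz=\lambda$, so $w$ increases with $\rho$. Together with $\tau_\lambda(\rho)\ge\rho\bar x$, this gives

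$$\frac{1-\rho}{\tau_\lambda(\rho)}\le\frac{1-\rho_k}{\tau_\lambda(\rho_k)},\qquad\frac{\rho}{\tau_\lambda(\rho)}\le\frac1{\tau_\lambda(1)}.$$

Adding the two proves (14).

*Sharpness.* Take no fading, and losses that are linear along the relevant paths, so that the slopes set the constants $p_j$. Give one entry $x_1=1$ and $p_1=1/n$. Give $n$ further entries $p_j=1/2$ and $x_j=2\lambda/(n(1-\rho_k))$. As $n\to\infty$, (12) yields

$$\tau_\lambda(\rho)\to\max\Big\{\rho,\frac{1-\rho}{1-\rho_k}\Big\}.$$

This equals $1$ at both endpoints, and equals $1/(2-\rho_k)$ at $\rho=1/(2-\rho_k)$. ∎

### F. Proof of Theorem 4

Let $R_0=\{1,\dots,r_0\}$. Minima and maxima below range over $R_0$. The vector $-\nabla f$ is a probability vector supported on $R_0$. Hence all coordinates are nondecreasing, $p_{\min}=e^{-\epsilon}$, and $p_j=1$ outside $R_0$. Gradient flow gives $D_d=1/r_0$.

*Upper bound.* Let $\Delta=f(0)-f(\vartheta(1))$. By (4), Cauchy–Schwarz and convexity,

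$$\Delta=\rho\int_0^1\|\dot\vartheta\|^2d\tau\ge\rho\|\vartheta(1)\|^2\ge\frac{\rho\Delta^2}{\|\nabla f(0)\|^2}=\rho r_0\Delta^2.$$

Thus $D_r\le D_d/\rho$.

*The case $r<r_0$.* For $j\in R_0$, the lead $\ell_j=\vartheta_j-\min_i\vartheta_i$ satisfies $\dot\ell_j\le de^{-K\ell_j}$. So $\ell_j\le\ln(1+Kd)/K$ up to time $1$. Between consecutive records, some entry of $R_0$ is parked, and the minimum advances by at most that entry's lead.

Before time $1/K$, the minimum advances by at most $d/K$. Training times in $[1/K,1]$ correspond to $u\in[e^{-\epsilon}/K,1]$, which contains $m(\epsilon+\ln K)$ records on average. Since $\Delta\le\min_i\vartheta_i(1)+(\ln r_0)/K$,

$$D_r=O\big((\epsilon+\ln K)\ln K/K\big)\to0.$$

*The case $r=r_0$.* While $R=R_0$, the spread $\max_i\Theta_i-\min_i\Theta_i$ does not increase, because leading coordinates move more slowly. While $R\ne R_0$, we have $\bar p_R\ge1/r$, so the spread grows at rate at most $d$ in $u$. For $u\le K^{-2}$, the spread is therefore at most $dK^{-2}$. For large $K$, it follows that $p_j\le e^{-\epsilon/(2r_0^2)}$ for $j\in R_0$.

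In $\ln u$, exchanges have total rate $m$. By (5), those that increase $|R\cap R_0|$ have rate at least $1/r$ whenever $R\ne R_0$. So in any unit interval of $\ln u$, the set reaches $R_0$ in the first half and stays there throughout the second half with conditional probability at least some $c(d)>0$.

With probability tending to one, this happens within $[K^{-3},K^{-2}]$. That stay takes training time at least $K^{-3}e^{\epsilon/(2r_0^2)}$, which exceeds $1$ for large $K$. Hence $u(1)\le K^{-2}$, and $R=R_0$ for all but at most $rK^{-2}$ of the training interval $[0,1]$.

While $R=R_0$, the loss decreases at rate $\|\nabla f\|^2/\rho\ge1/(\rho r_0)$. Since $\Delta\ge0$ always, $\liminf D_{r_0}\ge D_d\,d/r_0$. This matches the upper bound. ∎

## References

[1] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[2] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, vol. 68, 2020.

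[3] L. P. Barnes, H. A. Inan, B. Isik, and A. Özgür, "rTop-k: A statistical estimation approach to distributed SGD," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[4] M. Mortaheb, P. Kaswan, and S. Ulukus, "rAge-k: Communication-efficient federated learning using age factor," arXiv:2410.22192, 2024.

[5] R. Du, J. Zhu, Z. Li, and H. H. Yang, "Age-aware partial gradient update strategy for federated learning over the air," arXiv:2504.01357, 2025.

[6] A. M. Elshazly and A. Arafa, "Age-aware edge-blind federated learning via over-the-air aggregation," arXiv:2602.02469, 2026.

[7] J. Zhu, Z. Zhao, X. Li, R. Du, S. Jin, and H. H. Yang, "Timely parameter updating in over-the-air federated learning," arXiv:2512.19103, 2025.

[8] R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Probab.*, vol. 2, 1992.

[9] P. Sibani, S. Boettcher, and H. J. Jensen, "Record dynamics of evolving metastable systems: Theory and applications," arXiv:2008.12684, 2020.

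[10] Z. Dietz and S. Sethuraman, "Occupation laws for some time-nonhomogeneous Markov chains," *Electron. J. Probab.*, vol. 12, 2007.

[11] D. Freedman, "The Poisson approximation for dependent events," *Ann. Probab.*, vol. 2, pp. 256–269, 1974.

[12] S. I. Resnick, *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

[13] R. Durrett and S. I. Resnick, "Functional limit theorems for dependent variables," *Ann. Probab.*, vol. 6, 1978.

[14] C. M. Goldie and L. C. G. Rogers, "The k-record processes are i.i.d.," *Z. Wahrsch. Verw. Gebiete*, vol. 67, 1984.
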